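# Adaptive Validation Revisited: A Linear Proof of the Finite Sample Bound for the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive validation selects the regularization parameter of the graphical lasso from a single solution path. Laszkiewicz, Fischer, and Lederer (2021) equip it with a finite sample guarantee, whose difficult part is an entrywise error bound for the graphical lasso. The established proof of that bound combines a restricted log-determinant program, a series expansion of the matrix inverse, and Brouwer's fixed point theorem. We give a half-page proof that needs none of these. The estimation error solves an exact linear equation with a positive definite operator, and the optimality conditions already control that operator. The argument also improves the constant, removes an auxiliary assumption, and repairs a conflict between the hypotheses of the published entrywise bound.

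## 1 Introduction

Graphical models summarize the conditional dependencies among many variables in a network. For Gaussian data, this network is the nonzero pattern of the precision matrix, and a standard tool for estimating it is the *graphical lasso* (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). Laszkiewicz et al. (2021) tune this estimator by *adaptive validation* (AV), a version of the method of Lepski (1990) that Chichignoud et al. (2016) developed for the lasso. Their main theorem says that AV matches the error bound of an oracle choice up to a factor of three.

The proof has two parts. The first is a short comparison argument based on the triangle inequality. The second shows that the entrywise error of the graphical lasso is at most a multiple of the regularization parameter. It rests on four lemmas of Ravikumar et al. (2011), who solve a second optimization problem on the true support, expand the inverse of its solution in a Neumann series, locate that solution by Brouwer's theorem, and verify dual feasibility.

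Later analyses share this outline. Graczyk et al. (2025) obtain sharper conditions and treat more general penalties, again through a restricted problem, remainder bounds, and a fixed point. The frameworks of Lee et al. (2015) and Li et al. (2015) locate the restricted solution in the Euclidean norm and then control a Taylor remainder. In each case, a solution must be shown to lie near the truth before the problem can be linearized.

In this paper we show that no such localization is needed. We write the optimality conditions as an exact linear equation for the error. Its coefficients depend on the estimator only through the fitted covariance matrix, which the same conditions keep entrywise close to the true covariance matrix. An elementary argument for the ordinary lasso then finishes the proof. The simplification lies entirely in this second part; the comparison argument is the known one, which we include in direct form.

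Section 2 recalls the setting and states the results. Section 3 discusses their scope and the origin of the ideas. All proofs are in the supplement, with the new argument in Section A.2.

## 2 Finite Sample Guarantees for Adaptive Validation

Section 2.1 fixes the model and the notation. Section 2.2 presents the guarantee for AV, the error bound behind it, and the consequence for graph recovery.

### 2.1 Brief Review of the Graphical Lasso

Let $\boldsymbol z^{(1)},\dots,\boldsymbol z^{(n)}$ be independent samples from $\mathcal N_d(\boldsymbol 0,\Sigma)$, where $\Sigma$ belongs to the set $\mathcal S_d^+$ of symmetric positive definite matrices. The target is $\Theta:=\Sigma^{-1}$. With $\hat\Sigma_{\rm emp}:=\frac1n\sum_{k}\boldsymbol z^{(k)}(\boldsymbol z^{(k)})^\top$ and $r>0$, the graphical lasso is

$$
\hat\Theta_r:=\operatorname*{arg\,min}_{\Omega\in\mathcal S_d^+}\Big\{\operatorname{tr}[\hat\Sigma_{\rm emp}\Omega]-\log\det\Omega+r\sum_{i\ne j}|\Omega_{ij}|\Big\}. \tag{1}
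$$

Almost surely, the minimizer exists and is unique (Section A.3). The loss is $\ell(A,B):=\max_{i\ne j}|A_{ij}-B_{ij}|$. We write $\|A\|_\infty$ for the largest absolute entry of $A$ and $\|A\|_{\rm row}:=\max_i\sum_j|A_{ij}|$ for its $\ell_\infty$-operator norm.

Let $S:=\{(i,j):\Theta_{ij}\neq0\}$, which contains the diagonal, and let $s$ be the largest number of nonzero entries in a row of $\Theta$. Let $\Gamma:=\Sigma\otimes\Sigma$ be the positive definite matrix of the map $X\mapsto\Sigma X\Sigma$ on $\mathbb R^{d\times d}$, indexed by ordered pairs. As in Ravikumar et al. (2011), set

$$
\kappa_\Sigma:=\|\Sigma\|_{\rm row},\qquad \kappa_\Gamma:=\|(\Gamma_{SS})^{-1}\|_{\rm row}.
$$

### 2.2 Calibration, Error Bound, and Graph Recovery

Fix a finite, nonempty grid $\mathcal R\subset(0,\infty)$ and a constant $C>0$.

**Definition 1 (AV).** Call $r\in\mathcal R$ *accepted* if $\ell(\hat\Theta_{r'},\hat\Theta_{r''})\le C(r'+r'')$ for all $r',r''\in\mathcal R\cap[r,\infty)$. The AV parameter $\hat r$ is the smallest accepted element of $\mathcal R$.

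The largest grid point is always accepted, so $\hat r$ is well defined. The guarantee involves events $(\mathcal T_r)_{r\in\mathcal R}$ that increase with $r$ and satisfy

$$
\ell(\Theta,\hat\Theta_r)\le Cr\quad\text{on }\mathcal T_r. \tag{2}
$$

For $\delta\in(0,1]$, the oracle parameter is $r^*_\delta:=\min\{r\in\mathcal R:\mathbb P(\mathcal T_r)\ge1-\delta\}$. Statements about $r_\delta^*$ presuppose that this set is nonempty. The main result of Laszkiewicz et al. (2021), their Theorem 2, is the following.

**Theorem 2 (Oracle Bound for AV).** *Under (2), for every $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$
\hat r\le r_\delta^*\qquad\text{and}\qquad\ell(\Theta,\hat\Theta_{\hat r})\le3Cr_\delta^*. \tag{3}
$$

Section A.1 proves this for general estimators and losses. To obtain a guarantee for the graphical lasso, one has to establish (2). We do so under the usual incoherence condition, which is the first of the two conditions that Laszkiewicz et al. impose on $\Theta$.

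**Assumption 3 (Incoherence).** For some $\alpha\in(0,1]$, every pair $e\notin S$ satisfies $\|\Gamma_{eS}(\Gamma_{SS})^{-1}\|_1\le1-\alpha$.

**Theorem 4 (Entrywise Bound).** *Let Assumption 3 hold, and define*

$$
\bar r:=\frac{\alpha}{3s\kappa_\Sigma\kappa_\Gamma},\qquad
\mathcal T_r:=\Big\{\|\hat\Sigma_{\rm emp}-\Sigma\|_\infty\le\frac{\alpha r}{8}\Big\}. \tag{4}
$$

*If $0<r\le\bar r$, then on $\mathcal T_r$ the estimator $\hat\Theta_r$ vanishes outside $S$, and*

$$
\|\hat\Theta_r-\Theta\|_\infty\le\kappa_\Gamma\frac{\alpha+8}{5}\,r.
$$

*Consequently, (2) and (3) hold for every grid $\mathcal R\subset(0,\bar r]$ and every $C\ge\kappa_\Gamma(\alpha+8)/5$.*

This covers the constant $C=\kappa_\Gamma(\alpha+8)/4$ of Laszkiewicz et al. (2021, Theorem 8). We compare the hypotheses after the proof in Section A.2. Section A.3 shows that the events in (4) have high probability once $r$ exceeds a multiple of $\sqrt{\log(d)/n}$.

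The guarantee for the thresholded estimator, their Corollary 4, follows as well.

**Corollary 5 (Recovery by Thresholding).** *Assume (2), let $\lambda\in(0,3]$, and put $\hat{\mathcal E}:=\{(i,j):i\neq j,\ |(\hat\Theta_{\hat r})_{ij}|>\lambda C\hat r\}$. With probability at least $1-\delta$, the following hold for all $i\ne j$:*

1. *If $\Theta_{ij}=0$, then $|(\hat\Theta_{\hat r})_{ij}|\le3Cr_\delta^*$. Thus $(i,j)\in\hat{\mathcal E}$ exactly when $|(\hat\Theta_{\hat r})_{ij}|\in(\lambda C\hat r,3Cr^*_\delta]$.*
2. *If $|\Theta_{ij}|>(3+\lambda)Cr_\delta^*$, then $(i,j)\in\hat{\mathcal E}$.*

## 3 Discussion and Conclusion

The guarantee for AV follows from the optimality conditions of (1), one linear system, and the triangle inequality. The central point is the identity

$$
\Sigma\,(\Theta-\hat\Theta_r)\,\hat\Theta_r^{-1}=\hat\Theta_r^{-1}-\Sigma ,
$$

which we read as the optimality condition of a lasso with Gram matrix $\Sigma\otimes\hat\Theta_r^{-1}$. This Gram matrix is positive definite however large the error may be. On matrices supported in $S$, it acts almost like $\Gamma$.

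The ingredients have precedents. The display is the resolvent identity, and combining an exact identity with an entrywise constraint is familiar from the analysis of CLIME (Cai et al., 2011). The entrywise constraint on the fitted covariance matrix, and the use of that matrix as a lasso Gram matrix, underlie the algorithms of Banerjee et al. (2008) and Friedman et al. (2008). The last step of our proof is the projection argument for the lasso in van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2). To our knowledge, what is new is applying that argument to $\Sigma\otimes\hat\Theta_r^{-1}$, which makes the nonlinear analysis unnecessary.

The limitations of the original result remain. Theorem 4 requires incoherence and an upper limit on the grid, and $C$ depends on the unknown $\Sigma$. We also do not attempt to recover the weaker irrepresentability condition or the general penalties of Graczyk et al. (2025). Whether the linear argument extends to that setting is a question for future work.

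## A Supplementary Theory

Section A.1 proves Theorem 2, and Section A.2 proves Theorem 4. Neither proof uses a result from the works cited above. Section A.3 collects the remaining details.

### A.1 The Calibration Step for General Estimators

We work in the generality of the supplement of Laszkiewicz et al. (2021). The $\hat\Theta_r$ are arbitrary estimators, and $\ell$ is any symmetric loss that satisfies the triangle inequality. A positive nondecreasing function $k(r)$ replaces $Cr$ in Definition 1 and in (2). The claim is that $\hat r\le r^*_\delta$ and $\ell(\Theta,\hat\Theta_{\hat r})\le3k(r^*_\delta)$ with probability at least $1-\delta$. The argument is that of Chichignoud et al. (2016, Theorem 3).

*Proof of Theorem 2.* Write $r^*:=r^*_\delta$ and work on $\mathcal T_{r^*}$, which has probability at least $1-\delta$. Since the events increase, $\ell(\Theta,\hat\Theta_r)\le k(r)$ for all grid points $r\ge r^*$. By the triangle inequality, $r^*$ is accepted, so $\hat r\le r^*$. Since $\hat r$ is accepted too,

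$$
\ell(\Theta,\hat\Theta_{\hat r})\le\ell(\Theta,\hat\Theta_{r^*})+\ell(\hat\Theta_{r^*},\hat\Theta_{\hat r})\le 2k(r^*)+k(\hat r)\le3k(r^*).\qquad\square
$$

### A.2 The Entrywise Bound for the Graphical Lasso

**Notation.** Matrices range over all of $\mathbb R^{d\times d}$ and need not be symmetric. The inner product is $\langle A,B\rangle:=\sum_{ij}A_{ij}B_{ij}$, with norm $\|\cdot\|_F$. We use the elementary bound $\|AB\|_\infty\le\|A\|_{\rm row}\|B\|_\infty$.

*Proof of Theorem 4.* Put $\hat\Theta:=\hat\Theta_r$, $W:=\hat\Sigma_{\rm emp}-\Sigma$, and $a:=\alpha/8\le1/8$. On $\mathcal T_r$ we have $\|W\|_\infty\le ar$.

**Step 1: The error solves a linear equation.** The optimality conditions of (1) read

$$
E:=\hat\Theta^{-1}-\Sigma=W+rZ, \tag{S1}
$$

where $\|Z\|_\infty\le1$ and $Z_{ij}\hat\Theta_{ij}=|\hat\Theta_{ij}|$ for $i\ne j$. In particular, $\|E\|_\infty\le(1+a)r\le\frac98\bar r$. Define the linear map

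$$
H(X):=\Sigma X\hat\Theta^{-1}=\Sigma X\Sigma+\Sigma XE. \tag{S2}
$$

Then $H(\Theta-\hat\Theta)=E$. Moreover, $H$ is positive definite, because $\langle X,H(X)\rangle=\|\Sigma^{1/2}X\hat\Theta^{-1/2}\|_F^2$.

**Step 2: Solve the equation on $S$.** The principal block $H_{SS}$ is positive definite, so there is a matrix $X$ that vanishes outside $S$ and satisfies $H(X)_S=E_S$. Let $m:=\|(\Sigma X\Sigma)_S\|_\infty$. We have $X_S=(\Gamma_{SS})^{-1}(\Sigma X\Sigma)_S$ and $(\Sigma X\Sigma)_e=\Gamma_{eS}X_S$. The definition of $\kappa_\Gamma$ and Assumption 3 therefore give

$$
\|X\|_\infty\le\kappa_\Gamma m,\qquad |(\Sigma X\Sigma)_e|\le(1-8a)m\quad\text{for }e\notin S.
$$

Each row of $X$ has at most $s$ nonzero entries, so

$$
\|\Sigma XE\|_\infty\le\kappa_\Sigma\cdot s\kappa_\Gamma m\cdot\tfrac98\bar r=3am.
$$

On $S$, equation (S2) now yields $m\le(1+a)r+3am$, that is,

$$
m\le\frac{1+a}{1-3a}\,r\le\frac{\alpha+8}{5}\,r. \tag{S3}
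$$

For $e\notin S$, it yields

$$
|H(X)_e|\le(1-5a)m\le\frac{(1-5a)(1+a)}{1-3a}\,r\le(1-a)r, \tag{S4}
$$

where the last inequality is $1-4a-5a^2\le1-4a+3a^2$.

**Step 3: This solution is the error.** Let $Y:=X-(\Theta-\hat\Theta)$. Then $H(Y)=H(X)-E$ vanishes on $S$, while $Y$ agrees with $\hat\Theta$ outside $S$. All pairs outside $S$ are off-diagonal, so (S1) gives

$$
\langle Y,H(Y)\rangle=\sum_{e\notin S}\Big(\hat\Theta_e\big(H(X)_e-W_e\big)-r|\hat\Theta_e|\Big).
$$

By (S4) and $|W_e|\le ar$, no summand is positive. Since $H$ is positive definite, $Y=0$. Hence $\hat\Theta=\Theta-X$ vanishes outside $S$, and $\|\hat\Theta-\Theta\|_\infty\le\kappa_\Gamma m$. The bound follows from (S3).

Finally, the events in (4) increase with $r$, and $\ell(A,B)\le\|A-B\|_\infty$. This gives (2), and Theorem 2 gives (3). $\square$

**Comparison with the earlier statements.** Note first that

$$
1\le\|\Gamma_{SS}\|_{\rm row}\,\|(\Gamma_{SS})^{-1}\|_{\rm row}\le\kappa_\Sigma^2\kappa_\Gamma. \tag{S5}
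$$

1. Besides incoherence and the noise condition in (4), Theorem 8 of Laszkiewicz et al. (2021) assumes an error bound for the support-restricted estimator. Its event and its range of $r$ also require
$$
\frac{\kappa_\Sigma}{6\deg(\Theta)}\le\frac{\alpha r}8\qquad\text{and}\qquad r\le\frac{4}{3(\alpha+8)\kappa_\Sigma\kappa_\Gamma\deg(\Theta)},
$$
where $\deg(\Theta)$ is the maximum degree. Together these force $\kappa_\Sigma^2\kappa_\Gamma\le\alpha/(\alpha+8)$, which contradicts (S5). As printed, the event is thus empty for every permitted $r$. Theorem 4 obtains the intended conclusion by dropping the extra assumption and replacing the two restrictions with $r\le\bar r$.

2. Theorem 4 also covers every $r$ reached by the underlying argument of Ravikumar et al. (2011). That argument bounds the error by $\rho:=2\kappa_\Gamma(1+\alpha/8)r$ and the Taylor remainder by $\frac32s\kappa_\Sigma^3\rho^2$, and it needs the latter to be at most $\alpha r/8$. This forces
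$$
r\le\frac{\alpha}{48s\kappa_\Sigma^3\kappa_\Gamma^2}=\frac{\bar r}{16\kappa_\Sigma^2\kappa_\Gamma}\le\frac{\bar r}{16}.
$$
The condition stated by Ravikumar et al. omits a factor that their proof needs; see Graczyk et al. (2025, Section 3.4). Our comparison is with the condition the proof needs.

### A.3 Remaining Proofs

**Proof of Corollary 5.** Work on the event where (3) holds. If $\Theta_{ij}=0$, the loss bound gives $|(\hat\Theta_{\hat r})_{ij}|\le3Cr^*_\delta$. If $|\Theta_{ij}|>(3+\lambda)Cr^*_\delta$, it gives $|(\hat\Theta_{\hat r})_{ij}|>\lambda Cr^*_\delta\ge\lambda C\hat r$. $\square$

**Existence of the estimator.** Almost surely, $\hat\Sigma_{\rm emp}$ has a positive diagonal. Choose $t\in(0,1]$ with $t\|\hat\Sigma_{\rm emp}\|_\infty\le r$. Then $A:=(1-t)\hat\Sigma_{\rm emp}+t\operatorname{diag}(\hat\Sigma_{\rm emp})$ is positive definite, and the objective in (1) is at least

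$$
\operatorname{tr}[A\Omega]-\log\det\Omega\ge\sum_i\big(\lambda_{\min}(A)\mu_i-\log\mu_i\big),
$$

where the $\mu_i$ are the eigenvalues of $\Omega$. The sublevel sets are therefore compact subsets of $\mathcal S_d^+$, so a minimizer exists. It is unique by strict convexity.

**Size of the oracle parameter.** The following standard calculation confirms that the events in (4) give a meaningful guarantee.

**Proposition 6.** *Let $\sigma^2:=\max_i\Sigma_{ii}$ and $x:=\log(2d^2/\delta)$, and suppose $n\ge x$. Then the events in (4) satisfy $\mathbb P(\mathcal T_r)\ge1-\delta$ for all $r\ge r_0:=32\sigma^2\alpha^{-1}\sqrt{x/n}$.*

*Proof.* Laurent and Massart (2000, Lemma 1) show that $U\sim\chi_n^2$ satisfies $|U-n|\le2\sqrt{nx}+2x$ with probability at least $1-2e^{-x}$. Let $u_1,\dots,u_d$ be the standard basis, and apply this to $U=n\,v^\top\hat\Sigma_{\rm emp}v/(v^\top\Sigma v)$ for the $d^2$ vectors $v=u_i$ and $v=u_i\pm u_j$ with $i<j$. With probability at least $1-\delta$, all of them satisfy

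$$
|v^\top Wv|\le4\sqrt{x/n}\;v^\top\Sigma v.
$$

For $v_\pm:=u_i\pm u_j$, we have $4W_{ij}=v_+^\top Wv_+-v_-^\top Wv_-$ and $v_+^\top\Sigma v_++v_-^\top\Sigma v_-\le4\sigma^2$. Hence $\|W\|_\infty\le4\sigma^2\sqrt{x/n}=\alpha r_0/8$. $\square$

The interval $[r_0,\bar r]$ is nonempty once $n\ge(96\sigma^2s\kappa_\Sigma\kappa_\Gamma/\alpha^2)^2\,x$. For any grid $\mathcal R\subset(0,\bar r]$ that meets this interval, $r^*_\delta$ exists and is at most the smallest grid point in it.
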